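# PAC Learning of Rotation-Invariant Classes on the Sphere: Linear Sample Size Implies Polynomial Time at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of $[-1,1]$-valued functions on the unit sphere of $\mathbb R^d$, $d\ge3$, that is closed under rotations. Suppose that some algorithm, with unlimited computation, learns it to $L^2$ accuracy $\epsilon$ from $\kappa d$ uniformly distributed examples with binary labels. We show that the Nadaraya-Watson estimator based on spherical harmonics then attains accuracy $\epsilon+\eta$ in time polynomial in $d$, for any fixed $\kappa$ and $\eta>0$. No smoothness is assumed. We prove instead that, for large $d$, every member of such a class is within $\epsilon+\eta$ of a polynomial of degree $O(4^\kappa\ln(1/\eta))$ in a bounded number of linear forms. For statistical query algorithms, polynomial time can fail under any superlinear bound on the sample size. We also show that Euclidean classes closed under rigid motions have dimension-free decay of Hermite expansions. In particular, concept classes of VC dimension $O(d)$ with this symmetry are agnostically learnable under the Gaussian distribution in polynomial time at each fixed accuracy.

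## 1 Introduction

In the Probably Approximately Correct (PAC) model [27], combinatorial parameters bound the number of examples but do not supply an efficient algorithm. Minimizing empirical error is NP-hard even for very small networks [5]. Orthogonal series estimators are easy to compute, but their guarantees depend on smoothness.

Qiao, Rao and Protopopescu [25] combined the two approaches. They gave PAC sample sizes for the Nadaraya-Watson estimator under two separate hypotheses: the regression class is Euclidean [24], and certain expansions in the orthonormal system decay. They asked how this estimator compares with other learners, and expected it to trade more examples for less computation.

We show that, in the presence of rotational symmetry, the combinatorial hypothesis implies the smoothness hypothesis in mean square. The smoothness obtained depends only on the sample size *per dimension*. This lets us compare the estimator with every other learner, whatever its running time.

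Let $S$ be the unit sphere of $\mathbb R^d$, $d\ge3$. Let $\sigma$ be its uniform probability measure, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$. Let $(X,Y)$ take values in $S\times[-1,1]$, where $X$ has a bounded density $f$ with respect to $\sigma$. Put $g(x)=E(Y\mid X=x)$ and $m=gf$. Let $\phi_1,\dots,\phi_s$ be an orthonormal basis of the polynomials of degree at most $\ell$ on $S$, so that $s\le(d+1)^\ell$. From an iid sample form

$$m_n(x)=\frac1n\sum_{k=1}^s\sum_{i=1}^nY_i\phi_k(x)\phi_k(X_i),\qquad f_n(x)=\frac1n\sum_{k=1}^s\sum_{i=1}^n\phi_k(x)\phi_k(X_i).$$

The *Nadaraya-Watson estimator of degree $\ell$*, written $g_n$, is $m_n/f_n$ truncated to $[-1,1]$ where $f_n>0$, and $0$ elsewhere. The sum over $k$ is a polynomial in $x\cdot X_i$ that can be evaluated by a three-term recurrence. Hence $g_n(x)$ costs $O(n(d+\ell))$ arithmetic operations.

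The central result is an inverse theorem about a single bounded function (Theorem 4). Suppose that a fraction $e^{-Kd}$ of all rotations move $g$ by at most $\sqrt2\,\epsilon$. Then $g$ is within $\sqrt{\epsilon^2+\eta}$ of a polynomial whose degree depends only on $K$ and $\eta$. For large $d$ this polynomial involves $O(K/\eta^2)$ linear forms and has degree $O(e^{2K}\ln(1/\eta))$. For small $\eta$ that degree is optimal up to an absolute constant.

Two consequences follow for rotation-invariant classes under the uniform distribution with binary labels. Any accuracy attainable from $O(d)$ examples is attainable in polynomial time, up to an arbitrarily small fixed margin (Theorem 5). Moreover, the classes learnable from $O(d)$ examples at every accuracy are exactly those approximable by polynomial multi-index models of bounded complexity (Corollary 8).

Learning by low-degree expansion goes back to Linial, Mansour and Nisan [20], and its agnostic form to Kalai, Klivans, Mansour and Servedio [17]. The necessary decay has been derived from the geometry of particular classes, such as sets of bounded Gaussian surface area [19] and polynomial threshold functions [18]. Work on gaps between sample size and computation in index models [7] assumes the index structure from the outset. We know of no earlier result that derives dimension-free decay, or approximate index structure, from sample size and symmetry alone.

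The usual way to exploit symmetry is to count dimensions of representations, as in Gowers' quasirandomness argument [14]. Here that gives a degree of order at least $d$, and hence exponential time. Ellis, Kindler, Lifshitz and Minzer [12] go beyond dimension counting and prove product mixing for subsets of $SO(d)$ of measure $\exp(-cd^{1/3})$. Our sets have measure $e^{-Kd}$ with $K$ arbitrary, and such sets need not mix. We apply dimension counting on many orthogonal low-dimensional sections at once, and combine the estimates by a Brascamp-Lieb inequality [1, 6]. Restriction to random sections follows an idea of Kane [18]. The conclusion is related in spirit to Friedgut's junta theorem [13] and to the description of large subgroups of $SO(d)$ [22].

Section 2 collects the tools, and Section 3 proves the main result. Section 4 treats Euclidean classes, unknown densities and Gaussian inputs. Section 5 gives lower bounds using ridge functions.

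## 2 Preliminaries

All functions are Borel. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Let $\mu$ be the Haar probability measure on $SO(d)$. A class is *rotation-invariant* if it contains $g\circ U$ whenever it contains $g$ and $U\in SO(d)$.

We use standard facts about spherical harmonics [23]. Write $g=\sum_jg_j$, where $g_j$ lies in the space $\mathcal H_j$ of harmonics of degree $j$, and put $\Pi_\ell g=\sum_{j\le\ell}g_j$. For $d\ge3$, the $\mathcal H_j$ are absolutely irreducible and pairwise inequivalent under $SO(d)$. Their dimensions satisfy $N_j\ge\binom{j+d-2}{d-2}\ge(j/d)^{d-2}$. Schur orthogonality gives

$$\int\langle g\circ U,\psi\rangle^2\,d\mu(U)=\sum_j\frac{\|g_j\|^2\|\psi_j\|^2}{N_j}.\tag{2.1}$$

Let $T_\theta g(x)$ be the average of $g$ over the points at angle $\theta$ from $x$. The operator $T_\theta$ multiplies $\mathcal H_j$ by $P_j(\cos\theta)$, where

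$$P_j(t)=E\big(t+i\sqrt{1-t^2}\,\xi\big)^j\tag{2.2}$$

and $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $j\ge1$ and $0<\theta\le\pi/2$,

$$0\le1-P_j(\cos\theta)\le\min\Big(2,\frac{j^2\theta^2}2\Big),\qquad|P_j(\cos\theta)|\le\frac2{\theta\sqrt j}.\tag{2.3}$$

The first bound follows from Bernstein's inequality for trigonometric polynomials. For the second, $1-\xi^2$ stochastically dominates $\sin^2\varphi$ with $\varphi$ uniform on $[0,\pi/2]$. Thus $|P_j(\cos\theta)|\le E\exp(-\frac j2\sin^2\theta\sin^2\varphi)$, and we use $\sin t\ge2t/\pi$ twice.

The next inequality is due to Barthe, Cordero-Erausquin, Ledoux and Maurey [1], following Carlen, Lieb and Loss [6]. We include the heat flow proof.

**Lemma 1.** *Let $E_1,\dots,E_r$ be mutually orthogonal subspaces of $\mathbb R^d$. Let $F_i\ge0$ be a bounded function of $U\in SO(d)$ that depends only on the restriction $U|_{E_i}$. Then*

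$$\int\prod_iF_i\,d\mu\le\prod_i\Big(\int F_i^2\,d\mu\Big)^{1/2}.$$

**Proof:** Choose an orthonormal basis $(e_a)$ adapted to the $E_i$. Let $\partial_{ab}$ be the derivative along right multiplication by rotations of the plane spanned by $e_a,e_b$. For a smooth positive probability density $p$ on $SO(d)$, let $p_i(U)$ be the average of $p(UR)$ over the rotations $R$ that fix $E_i$ pointwise. Put

$$I(p)=\sum_{a<b}\int\frac{(\partial_{ab}p)^2}p\,d\mu,$$

and let $I_i(p)$ be the part of this sum in which $e_a$ or $e_b$ lies in $E_i$.

The derivatives omitted from $I_i$ annihilate $p_i$. The functional $I_i$ is convex. It is also invariant under $p\mapsto p(\cdot\,R)$, since conjugation by $R$ acts orthogonally on the span of its generators. Hence $I(p_i)=I_i(p_i)\le I_i(p)$. Each pair $a<b$ is counted for at most two indices $i$, so $\sum_iI(p_i)\le2I(p)$.

The heat flow generated by $\sum_{a<b}\partial_{ab}^2$ commutes with $p\mapsto p_i$. The entropy $\operatorname{Ent}(p)=\int p\ln p\,d\mu$ is the time integral of $I$ along this flow. Therefore $\sum_i\operatorname{Ent}(p_i)\le2\operatorname{Ent}(p)$.

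For smooth positive $F_i$, take $p$ proportional to $\prod_iF_i$. The variational inequality for entropy gives

$$\ln\int\prod_iF_i=\sum_i\int p_i\ln F_i-\operatorname{Ent}(p)\le\frac12\sum_i\Big(\int p_i\ln F_i^2-\operatorname{Ent}(p_i)\Big)\le\frac12\sum_i\ln\int F_i^2.$$

The general case follows by smoothing with the heat flow and adding small constants. □

**Lemma 2.** *(i) If $k\ge3$ and $\Phi$ on $SO(k)$ has gradient at most $L$ in the Frobenius metric, then $|\Phi-E\Phi|>t$ has Haar probability at most $2\exp(-ckt^2/L^2)$.*

*(ii) If $d\ge2k+1$ and $\Sigma$ is the upper left $k\times k$ block of $U$, then for $0<t<1$*

$$\mu\{\det(I-\Sigma^T\Sigma)<t\}\le2^kd^{k^2/2}\,t^{(d-2k-1)/2}.$$

*(iii) If $k\le d-3$ and $x\sim\sigma$, then the density of $\sqrt d\,(x_1,\dots,x_k)$ is at most $\exp((k+2)^2/(2d))$ times the standard Gaussian density.*

**Proof:** Part (i) is the Gromov-Milman concentration inequality; see [21, Chapter 5].

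For (ii), $\Sigma$ has density proportional to $\det(I-\Sigma^T\Sigma)^{(d-2k-1)/2}$ on the unit ball of the operator norm [11, Chapter 7]. This function is at least $2^{-k}$ on the ball of radius $d^{-1/2}$, which has relative volume $d^{-k^2/2}$. The bound follows.

Part (iii) is a computation of Diaconis and Freedman [8]. Where it is positive, the ratio of the densities at $y$ is

$$\frac{\Gamma(d/2)}{\Gamma((d-k)/2)(d/2)^{k/2}}\cdot\Big(1-\frac{|y|^2}d\Big)^{(d-k-2)/2}e^{|y|^2/2}.$$

The first factor is at most $1$. The rest is largest at $|y|^2=k+2$, where it satisfies the stated bound. □

**Lemma 3.** *If $n\ge32(d+1)^\ell/(t^2\delta)$, then with probability at least $1-\delta$*

$$\|f\,(g_n-g)\|\le\|m-\Pi_\ell m\|+\|f-\Pi_\ell f\|+t/2.$$

**Proof:** We first check that $f|g_n-g|\le|m_n-m|+|f_n-f|$ pointwise. If $f_n>0$ and no truncation occurs, then $f(g_n-g)=g_n(f-f_n)+m_n-m$. If $m_n>f_n>0$, then $0\le f-m\le(f-f_n)+(m_n-m)$, and truncation at $-1$ is symmetric. If $f_n\le0$, then $|m|\le f-f_n$.

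Since $\sum_k\phi_k^2\equiv s$, both $E\|m_n-\Pi_\ell m\|^2$ and $E\|f_n-\Pi_\ell f\|^2$ are at most $s/n$. Each of these two norms therefore exceeds $t/4$ with probability at most $\delta/2$. □

## 3 Main Result

We impose two conditions on a class $\mathcal G$.

**I.** $\mathcal G$ is a rotation-invariant class of functions from $S$ to $[-1,1]$.

**IIa.** For some $\kappa\ge1$ and $\epsilon>0$ there is a learner, possibly randomized, with the following property. For every $g\in\mathcal G$, given $\lfloor\kappa d\rfloor$ iid examples with $X\sim\sigma$, $Y\in\{-1,1\}$ and $E(Y\mid X)=g(X)$, it returns $\hat g$ with $\|\hat g-g\|\le\epsilon$ with probability at least $1/2$.

Condition **IIa** includes noiseless concept learning. The learner may be any measurable rule, and it may be tailored to $\mathcal G$. Only one accuracy $\epsilon$ is involved, and it need not be small, so weak learning is covered.

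**Theorem 4.** *Let $g:S\to[-1,1]$, $K\ge1$, $\epsilon>0$ and $0<\eta\le1/2$. Suppose that*

$$\mu\{U:\|g\circ U-g\|^2\le2\epsilon^2\}\ge e^{-Kd}.\tag{3.1}$$

*(a) For every $d\ge3$ and $\ell\ge(e^K/\eta)^C$, we have $\|g-\Pi_\ell g\|^2\le\epsilon^2+\eta$.*

*(b) If $d\ge(e^K/\eta)^C$, then $\|g-p\|^2\le\epsilon^2+\eta$ for a polynomial*

$$p(x)=\sum_{\alpha\in\Lambda}c_\alpha\prod_{i=1}^rh_{\alpha_i}(\sqrt d\,w_i\cdot x),\qquad\sum_\alpha c_\alpha^2\le1.$$

*Here the $h_j$ are the orthonormal Hermite polynomials, the vectors $w_i$ are orthonormal, and*

$$r\le CK/\eta^2,\qquad|\Lambda|\le Ce^{2K}/\eta^2,\qquad\deg p\le Ce^{2K}\ln(1/\eta).$$

**Theorem 5.** *Let $\mathcal G$ satisfy* **I** *and* **IIa**, *and let $0<\eta\le1/2$. Take $\ell=\lceil(2^\kappa/\eta)^C\rceil$. If $d\ge(2^\kappa/\eta)^C$, one may instead take $\ell=\lceil C4^\kappa\ln(1/\eta)\rceil$. For $X\sim\sigma$, $|Y|\le1$ and every regression $g\in\mathcal G$, the Nadaraya-Watson estimator of degree $\ell$ satisfies*

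$$P(\|g_n-g\|>\epsilon+\eta)\le\delta\qquad\text{for}\quad n\ge\frac{32(d+1)^\ell}{\eta^2\delta}.$$

The proofs need two lemmas. The first is the main step. It shows that the rough part of a bounded function correlates with a given function only for an exponentially small fraction of rotations, with as large an exponent as we wish.

**Lemma 6.** *Let $d\ge3$, $K\ge1$, $0<\eta\le1/2$ and $0<\theta\le(\eta e^{-K})^{70}$. For all $g,\psi:S\to[-1,1]$,*

$$\mu\{U:|\langle(g-T_\theta g)\circ U,\psi\rangle|>\eta\}\le e^{-Kd}.$$

**Proof:** Put $b=\lceil100/\eta^2\rceil$, $k=2b$ and $J=\sqrt{\eta/2}/\theta$. The bound on $\theta$ ensures that $64\eta^{-2}k/J\le e^{-60K}$.

*Step 1: low dimensions.* Let $3\le k'\le k$, and let $u,v$ be $[-1,1]$-valued functions on the unit sphere of $\mathbb R^{k'}$. We claim that for a Haar-distributed $O\in SO(k')$,

$$P\big(|\langle(u-T_\theta u)\circ O,v\rangle|>\eta/2\big)\le e^{-20Kk'}.\tag{3.2}$$

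Here the inner product and $T_\theta$ are those of the smaller sphere.

By (2.3), the degrees $j\le J$ contribute at most $J^2\theta^2/2=\eta/4$ in absolute value, for every $O$. By (2.1), the contribution of the degrees $j>J$ has second moment at most $4(k'/J)^{k'-2}$. Chebyshev's inequality bounds the probability in (3.2) by

$$64\eta^{-2}(k'/J)^{k'-2}\le e^{-60K(k'-2)}\le e^{-20Kk'}.$$

This proves the claim. It also proves the lemma when $d\le k$.

*Step 2: most sections inherit the correlation.* Let $d>k$ and $r=\lfloor d/k\rfloor$, so that $kr\ge d/2$. Fix mutually orthogonal $k$-dimensional subspaces $E_1,\dots,E_r$. For $U,R\in SO(d)$ define

$$Z_i(U,R)=E_{x,y}\big[\psi(Rx)\big(g(URx)-g(URy)\big)\big],$$

where $(x,y)$ is a uniform pair of unit vectors in $E_i$ at angle $\theta$. Put $z(U)=\langle(g-T_\theta g)\circ U,\psi\rangle$.

Fix $U$ and $i$, and let $R$ be Haar distributed. Split $E_i$ into $b$ orthogonal planes, and choose unit vectors $x_a,y_a$ at angle $\theta$ in the $a$-th plane. The variable

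$$\zeta_a(R)=\psi(Rx_a)\big(g(URx_a)-g(URy_a)\big)$$

lies in $[-2,2]$ and has mean $z(U)$. It depends only on the restriction of $R$ to the $a$-th plane. Moreover, $Z_i(U,R)$ is the average of $b^{-1}\sum_a\zeta_a(RO)$ over $O\in SO(E_i)$. Jensen's inequality, Lemma 1 and Hoeffding's lemma give

$$E_R\,e^{-\lambda b(Z_i-z(U))}\le\prod_{a=1}^b\Big(E_R\,e^{-2\lambda(\zeta_a-z(U))}\Big)^{1/2}\le e^{4b\lambda^2}.$$

With $\lambda=\eta/16$ we obtain

$$P_R\big(Z_i\le z(U)-\eta/2\big)\le e^{-b\eta^2/64}\le1/4.$$

Let $\mathcal E$ be the set of pairs $(U,R)$ such that $Z_i(U,R)>\eta/2$ for at least $r/2$ indices $i$. If $z(U)>\eta$, Markov's inequality shows that $(U,R)\in\mathcal E$ with probability at least $1/2$ over $R$. Hence

$$\mu\{z>\eta\}\le2(\mu\times\mu)(\mathcal E).\tag{3.3}$$

*Step 3: many sections rarely correlate at once.* Now fix $R$ and let $U$ be Haar distributed, so that $UR$ is Haar distributed too. The event $Z_i>\eta/2$ depends only on $UR|_{E_i}$. The law of $UR$ is unchanged by right multiplication by $O\in SO(E_i)$. Apply (3.2) to the restrictions of $g\circ UR$ and $\psi\circ R$ to the unit sphere of $E_i$. It shows that the event has probability at most $q=e^{-20Kk}$.

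By Lemma 1, any $\lceil r/2\rceil$ prescribed events of this kind occur together with probability at most $q^{r/4}$. Thus $(\mu\times\mu)(\mathcal E)\le2^rq^{r/4}$. Using (3.3) for $\psi$ and for $-\psi$, we conclude that

$$\mu\{|z|>\eta\}\le2^{r+2}e^{-5Kkr}\le e^{-2Kkr}\le e^{-Kd}.\qquad\square$$

For a subspace $W$ of codimension at least $2$, let $g_W$ be the average of $g\circ R$ over $R\in SO(W^\perp)$. This is the orthogonal projection of $g$ onto the functions that depend only on the component of $x$ in $W$. The map $g\mapsto g_W$ commutes with $T_\theta$ and $\Pi_\ell$.

**Lemma 7.** *For $K\ge1$ and $0<\eta\le1/2$ there is an integer $k$, with $K\le k\le(e^K/\eta)^C$, such that the following holds when $d\ge2k$. For each $g:S\to[-1,1]$ there is a $k$-dimensional subspace $W$ such that, for all $\psi:S\to[-1,1]$,*

$$\mu\{U:|\langle(g-g_W)\circ U,\psi\rangle|>4\eta\}\le4e^{-Kd}.$$

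**Proof:** Put $\theta=(\eta e^{-K})^{70}$, $\ell=\lceil4/(\eta\theta)^2\rceil$ and $p=\Pi_\ell T_\theta g$. Then $\|p\|\le1$, and $\|T_\theta g-p\|\le\eta$ by (2.3). For any $W$ we can write

$$g-g_W=(g-T_\theta g)-(g_W-T_\theta g_W)+(p-p_W)+e,\qquad\|e\|\le\eta.$$

Lemma 6 applies to the first two terms. It remains to choose $W$ so that

$$\mu\{|\langle(p-p_W)\circ U,\psi\rangle|>\eta\}\le2e^{-Kd}.\tag{3.4}$$

We keep the directions of large influence, as is customary in learning multi-index models [9].

A homogeneous harmonic polynomial of degree $j$ is represented by a symmetric tensor of order $j$. By irreducibility, we can rescale this correspondence to an isometry that commutes with rotations. Let $F_j$ be the tensor of $p_j$, viewed as a $d\times d^{j-1}$ matrix. The positive semidefinite matrix $\sum_{j=1}^\ell F_jF_j^T$ has trace at most $1$. Let $W$ be spanned by its $k$ leading eigenvectors, and let $Q$ be the projection onto $W^\perp$. Then $\|QF_j\|_{\rm op}\le k^{-1/2}$ for every $j$.

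Write $U=RU_0$, where $U_0\in SO(d)$ and $R\in SO(W^\perp)$ are independent and Haar distributed. Condition on $U_0$. The inner product in (3.4) equals $\Phi(R)-E\Phi$, where $\Phi(R)=\langle p\circ R,\psi\circ U_0^{-1}\rangle$.

Let $B=QBQ$ be skew-symmetric. By the symmetry of the tensors, the derivative of $\Phi(e^{-tB}R)$ at $t=0$ is

$$\sum_{j=1}^\ell j\operatorname{tr}(\Psi_j^TBF_j),$$

where $\Psi_j$ is the matrix of the degree $j$ part of $\psi\circ(RU_0)^{-1}$. Since $\sum_j\|\Psi_j\|_F^2\le1$, its absolute value is at most

$$\|B\|_F\sum_{j=1}^\ell j\,\|QF_j\|_{\rm op}\|\Psi_j\|_F\le\ell^{3/2}k^{-1/2}\|B\|_F.$$

Lemma 2(i) now bounds the left side of (3.4) by $2\exp(-c(d-k)k\eta^2/\ell^3)$. As $d-k\ge d/2$, the choice $k=\lceil CK\ell^3/\eta^2\rceil$ suffices. □

**Proof of Theorem 4:** Put $a=\|g\|^2-\epsilon^2$. The set in (3.1) is $\mathcal A=\{U:\langle g\circ U,g\rangle\ge a\}$.

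(a) Apply Lemma 6 with parameters $K+1$ and $\eta/2$, the largest permitted $\theta$, and $\psi=g$. The exceptional set has smaller measure than $\mathcal A$, so some $U\in\mathcal A$ lies outside it. For this $U$ and $\ell\ge16/(\eta\theta)^2$, (2.3) gives

$$a-\eta/2\le\langle(T_\theta g)\circ U,g\rangle\le\sum_j|P_j(\cos\theta)|\,\|g_j\|^2\le\|\Pi_\ell g\|^2+\eta/2.$$

This proves (a).

(b) Put $\tau=\eta/10$. Take $k$ and $W$ from Lemma 7 with parameters $K+1$ and $\tau$. We may assume that $W$ is spanned by the first $k$ coordinate vectors. We have

$$\langle g\circ U,g\rangle-\langle g_W\circ U,g_W\rangle=\langle(g-g_W)\circ U,g\rangle+\langle(g-g_W)\circ U^{-1},g_W\rangle.$$

This difference is at most $8\tau$ outside a set of measure at most $8e^{-(K+1)d}<e^{-Kd}/2$.

Let $\Sigma$ be the upper left $k\times k$ block of $U$. For $d\ge Ck^3$, Lemma 2(ii) gives

$$\mu\{\det(I-\Sigma^T\Sigma)<e^{-2K-1}\}\le2^kd^{k^2/2}e^{-(2K+1)(d-2k-1)/2}<e^{-Kd}/2.$$

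Some $U\in\mathcal A$ avoids both exceptional sets. For this $U$, if $\lambda_1,\dots,\lambda_k$ are the singular values of $\Sigma$, then

$$\langle g_W\circ U,g_W\rangle\ge a-8\tau,\qquad\prod_i(1-\lambda_i^2)\ge e^{-2K-1}.\tag{3.5}$$

Write $g_W(x)=q(\sqrt d\,x_1,\dots,\sqrt d\,x_k)$ with $q:\mathbb R^k\to[-1,1]$. Put $\beta=\exp((2k+2)^2/(2d))-1$. The assumption on $d$ ensures that $\beta\le\tau/4$. By Lemma 2(iii), any $2k$ or fewer orthonormal coordinates of $\sqrt d\,x$ have density at most $1+\beta$ times the Gaussian density. Their law is therefore within total variation distance $\beta$ of the Gaussian law. Hence

$$E\,q(Z')q(Z)\ge a-8\tau-2\beta,$$

where $Z,Z'$ are jointly Gaussian standard vectors in $\mathbb R^k$ with $EZ'Z^T=\Sigma$.

Let $(b_\alpha)$ and $(c_\alpha)$ be the Hermite coefficients of $q$ in the left and right singular bases of $\Sigma$. In these bases the coordinates of $Z'$ and $Z$ form independent pairs with correlations $\lambda_i$. Thus

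$$E\,q(Z')q(Z)=\sum_\alpha\lambda^\alpha b_\alpha c_\alpha,\qquad\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}.$$

Let $\Lambda=\{\alpha:\lambda^\alpha\ge\tau\}$. The terms outside $\Lambda$ contribute at most $\tau$. After exchanging the two bases if necessary, we obtain

$$\sum_{\alpha\in\Lambda}c_\alpha^2\ge a-9\tau-2\beta.$$

Define $p$ by these coefficients and this basis. Since $p$ depends only on the component of $x$ in $W$,

$$\begin{aligned}\|g-p\|^2&=\|g\|^2-\|g_W\|^2+\|g_W-p\|^2\\&\le\|g\|^2-\big(Eq(Z)^2-\beta\big)+(1+\beta)\Big(Eq(Z)^2-\sum_{\alpha\in\Lambda}c_\alpha^2\Big)\\&\le\|g\|^2-a+9\tau+4\beta\le\epsilon^2+\eta.\end{aligned}$$

The three size bounds follow from (3.5). A variable occurs in $p$ only if $\lambda_i\ge\tau$, and $\sum_i\lambda_i^2\le2K+1$. Hence $r\le(2K+1)/\tau^2$. Next,

$$\tau^2|\Lambda|\le\sum_\alpha\lambda^{2\alpha}=\prod_i(1-\lambda_i^2)^{-1}\le e^{2K+1}.$$

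Finally, $\lambda_i^2\le1-e^{-2K-1}$ for every $i$. So each $\alpha\in\Lambda$ has total degree at most $2e^{2K+1}\ln(1/\tau)$. □

**Proof of Theorem 5:** By Lemma 3 with $f\equiv1$, it suffices to show that $\|g-\Pi_\ell g\|\le\epsilon+\eta/2$. This is trivial if $\epsilon\ge1$, so let $\epsilon<1$.

We count labelings, as in [3]. Run the learner of **IIa** on the target $g\circ U$ with $U\sim\mu$. Neither the sample points nor the learner's coins depend on $U$. Once they are fixed, there are at most $2^{\kappa d}$ possible outputs. The probability of success is at least $1/2$, so for some output $\psi$ the set

$$\mathcal B=\{U:\|g\circ U-\psi\|\le\epsilon\}$$

has measure at least $2^{-\kappa d-1}$.

Let $U,U'$ be independent and uniform on $\mathcal B$. Then $\frac12E\|g\circ U-g\circ U'\|^2$ is the variance of $g\circ U$, which is at most $\epsilon^2$. Put $\tau=\eta^2/8$. By Markov's inequality, $\frac12\|g\circ U-g\circ U'\|^2\le\epsilon^2+\tau$ with probability at least $\tau/2$. Fixing a suitable $U'$ and using the invariance of $\mu$, we get

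$$\mu\{U:\|g\circ U-g\|^2\le2(\epsilon^2+\tau)\}\ge\tfrac14\tau\,2^{-\kappa d}.$$

Apply Theorem 4 with $\epsilon^2+\tau$ in place of $\epsilon^2$, with $\tau$ in place of $\eta$, and with

$$K=\max\{1,\ \kappa\ln2+d^{-1}\ln(4/\tau)\}.$$

We always have $e^K\le C2^\kappa/\eta^2$, and $e^K\le e\,2^\kappa$ once $d\ge\ln(4/\tau)$. Parts (a) and (b) give the two stated degrees, with squared error at most $\epsilon^2+2\tau\le(\epsilon+\eta/2)^2$. □

**Corollary 8.** *For each $d$, let $\mathcal G_d$ satisfy* **I**. *The following are equivalent.*

*(i) For every $\epsilon>0$ there is $\kappa$ such that $\mathcal G_d$ satisfies* **IIa** *for all large $d$.*

*(ii) For every $\epsilon>0$ there is $M$ such that, for all large $d$, each $g\in\mathcal G_d$ is within $\epsilon$ of a function $q(\sqrt d\,w_1\cdot x,\dots,\sqrt d\,w_M\cdot x)$. Here the $w_i$ are unit vectors, and $q$ is a polynomial of degree at most $M$ with coefficients in $[-M,M]$.*

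**Proof:** The preceding proof, with Theorem 4(b), shows that (i) implies (ii).

Conversely, the even moments of $\sqrt d\,w\cdot x$ are at most the Gaussian moments. So the functions in (ii) depend on the coefficients and on the $w_i$ in a Lipschitz manner in $L^2(\sigma)$, with a constant depending only on $M$. It follows that $\mathcal G_d$ has a $2\epsilon$-cover of size $e^{O(d)}$, whose members we may truncate to $[-1,1]$. By Hoeffding's inequality, least squares over this cover attains accuracy $3\epsilon$ with probability at least $1/2$ from $O(d)$ examples. The implied constants depend only on $M$ and $\epsilon$. □

**Example 3.1:** Symmetry under signed permutations of the coordinates would not suffice. The class $\{\pm\prod_i\operatorname{sign}x_i\}$ has this symmetry and is learned from one example. Its members are orthogonal to all polynomials of degree less than $d$.

## 4 Variations

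We now replace learnability by the Euclidean condition, written with $L^2$ covering numbers.

**IIb.** There are $A\ge e$ and $V>0$ such that, for every probability measure $\nu$ and every $0<\epsilon\le1$, the class has an $\epsilon$-cover in $L^2(\nu)$ of size at most $(A/\epsilon)^V$.

In this section $\kappa=\max(1,V/d)$. A $\{-1,1\}$-valued class of VC dimension $v\ge1$ satisfies **IIb** with $A=11$ and $V=2v$. This follows from Haussler's bound $e(v+1)(2e/t)^v$ on the number of concepts that pairwise disagree with probability more than $t$ [15].

**Theorem 9.** *(a) If $\mathcal G$ satisfies* **I** *and* **IIb**, *then for all $g\in\mathcal G$ and $\ell\ge1$,*

$$\|g-\Pi_\ell g\|\le2A\,\ell^{-c/\kappa}.$$

*(b) In addition, let $\mathcal F$ be a class of densities bounded by $B$, such that $\mathcal F/B$ satisfies* **I** *and* **IIb** *with the same $A,V$. Let $0<\epsilon\le1$ and $\ell=\lceil(12AB/\epsilon)^{C\kappa}\rceil$. Then, for all $f\in\mathcal F$ and $g\in\mathcal G$,*

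$$P\Big(\int|g_n-g|\,f\,d\sigma>\epsilon\Big)\le\delta\qquad\text{for}\quad n\ge\frac{32(d+1)^\ell}{\epsilon^2\delta}.$$

**Proof:** (a) Let $0<t\le1/2$ and $K=\kappa\ln(A/t)$. Some ball of a $t$-cover contains $g\circ U$ for a set of $U$ of measure at least $e^{-Kd}$. By invariance, $\mu\{\|g\circ U-g\|\le2t\}\ge e^{-Kd}$. Theorem 4(a) with $\epsilon^2=2t^2$ and $\eta=t^2$ gives $\|g-\Pi_\ell g\|\le2t$ for $\ell\ge(A/t)^{C\kappa}$. Take $t=A\ell^{-1/(C\kappa)}$. If this value exceeds $1/2$, the assertion is trivial.

(b) The class $(\mathcal F/B)\cdot\mathcal G$ is rotation-invariant. Multiplying covers, as in [25, Lemma 1], shows that it satisfies **IIb** with parameters $2A$ and $2V$. By (a),

$$\|m-\Pi_\ell m\|+\|f-\Pi_\ell f\|\le6AB\,\ell^{-c/(2\kappa)}\le\epsilon/2.$$

Lemma 3 completes the proof. □

**Remark 4.1:** Part (b) meets the integral PAC criterion stated in [25]. It needs no decay hypothesis and no lower bound on $f$. The sup norm criterion of [25] cannot be met under these assumptions, since they admit the class of hemispheres.

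Next let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Pi^\gamma_\ell$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $\ell$. Rotations do not constrain radial functions, so we strengthen **I**.

**I′.** $\mathcal G$ is a class of functions from $\mathbb R^d$ to $[-1,1]$, closed under the substitutions $x\mapsto Ux+b$ with $U\in SO(d)$ and $b\in\mathbb R^d$.

**Theorem 10.** *If $d\ge3$ and $\mathcal G$ satisfies* **I′** *and* **IIb**, *then for all $g\in\mathcal G$ and $\ell\ge1$,*

$$\|g-\Pi_\ell^\gamma g\|_{L^2(\gamma)}\le CA\,\ell^{-c/\kappa}.$$

*In particular, let $\mathcal G$ be a concept class of VC dimension $v$ satisfying* **I′**, *and let $0<\epsilon<1$. Then $\mathcal G$ is agnostically learnable under $\gamma$, with expected excess classification error at most $\epsilon$, in time $d^{(2/\epsilon)^{C(1+v/d)}}$.*

**Proof:** The restriction of $\mathcal G$ to any sphere in $\mathbb R^d$, rescaled to $S$, satisfies **I** and **IIb**. Let $(x,y)$ be a uniform pair at angle $\theta$ on such a sphere. For $\theta\le1$, apply (2.3) and Theorem 9(a) with degree $\lceil\theta^{-1/2}\rceil$. This gives

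$$E(g(x)-g(y))^2\le20A^2\theta^{c/\kappa},\tag{4.1}$$

where we may assume $c\le1$. For $\theta>1$ the bound is trivial.

Let $0<t\le1/2$. Let $M\sim N(0,\cos^2t\,I)$ and $\Delta\sim N(0,\sin^2t\,I)$ be independent. Then $M+\Delta$ and $M-\Delta$ are standard Gaussian vectors with correlation $\cos2t$. Put

$$D(M,\Delta)=\big(g(M+\Delta)-g(M-\Delta)\big)^2\le4.$$

We compare $M$ with $M'=Z+H$. Here $Z\sim N(0,\frac34\cos^2t\,I)$ is independent of $(H,\Delta)$. Given $\Delta$, the vector $H$ is centered Gaussian on $\Delta^\perp$, with variance $\frac14\cos^2t$ in each direction.

Given $\Delta$, the laws of $M$ and $M'$ differ only along $\Delta$, where their variances are in the ratio $4:3$. The likelihood ratio of $M$ to $M'$ thus has second moment $3/\sqrt8$ under the law of $M'$. By the Cauchy-Schwarz inequality,

$$ED(M,\Delta)\le3\big(ED(M',\Delta)\big)^{1/2}.$$

Given $Z$, $|H|$ and $|\Delta|$, the points $Z+H\pm\Delta$ form a uniform pair on a sphere centered at $Z$. Their angle is $\theta=2\arctan(|\Delta|/|H|)$. The two norms are independent, and for $d\ge3$ we have

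$$E\theta\le2\,E|\Delta|\;E|H|^{-1}\le Ct.$$

By (4.1) and Jensen's inequality, $ED(M,\Delta)\le CA\,t^{c/(2\kappa)}$.

If $g^{(j)}$ is the Hermite component of degree $j$, then

$$ED(M,\Delta)=2\sum_j(1-\cos^j2t)\,\|g^{(j)}\|^2_{L^2(\gamma)}.$$

For $t=1/(2\sqrt\ell)$ and $j>\ell$ we have $\cos^j2t\le e^{-1/2}$. The first assertion follows.

For the second we use the following theorem of [17]. If every concept is within $\epsilon$ in $L^2$ of a polynomial of degree $\ell$, then $L^1$ polynomial regression has expected excess error at most $\epsilon$, in time polynomial in $d^\ell/\epsilon$. □

**Example 4.1:** Heaviside networks with a fixed number of units satisfy **I′** and have VC dimension $O(d)$ [2]. Theorem 10 recovers their known Gaussian learnability at fixed accuracy [17, 19] from these two facts alone, without examining their decision boundaries.

## 5 Ridge Functions

Functions of one linear form show the limits of the preceding results. First, the degree in Theorem 4(b) has the right order in both $K$ and $\eta$.

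**Proposition 11.** *Let $K\ge1$ and $0<\eta\le1/100$. For all large $d$ there are $g:S\to[-1,1]$ and $\epsilon>0$ satisfying (3.1), such that $\|g-p\|^2>\epsilon^2+\eta$ for every polynomial $p$ of degree at most $\frac14e^{2K}\ln\frac1{8\eta}$.*

**Proof:** Put $L=\ln\frac1{8\eta}$, $\omega^2=e^{2K}L$ and $g(x)=\sin(\omega\sqrt d\,x_1)$. By Lemma 2(iii), uniformly in $U$ as $d\to\infty$,

$$\langle g\circ U,g\rangle=e^{-\omega^2}\sinh(\omega^2U_{11})+o(1).$$

For large $d$ this exceeds $3\eta$ whenever $U_{11}\ge t_0=1-e^{-2K}$. That event has measure $(1-t_0^2)^{d/2}e^{o(d)}$, which is at least $e^{-Kd}$ for large $d$ because $1-t_0^2>e^{-2K}$. So (3.1) holds with $\epsilon^2=\|g\|^2-3\eta$.

The projection $\Pi_\ell g$ is a polynomial in $x_1$. The law and the moments of $\sqrt d\,x_1$ converge to the Gaussian ones. Hence, for $\ell=\lfloor\omega^2/4\rfloor$,

$$\lim_{d\to\infty}\|\Pi_\ell g\|^2=\sum_{j\le\ell,\ j\text{ odd}}e^{-\omega^2}\frac{\omega^{2j}}{j!}\le e^{-0.4\omega^2}\le e^{-2L}<\eta,$$

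by the Chernoff bound for the Poisson distribution. Thus $\|g-\Pi_\ell g\|^2>\epsilon^2+2\eta$ for large $d$. □

Second, a linear sample size is the exact threshold for statistical query algorithms. These algorithms see only expectations of bounded functions of $(X,Y)$, each up to a tolerance. The construction below is a spherical version of a known moment-matching construction [10].

**Proposition 12.** *For every $\ell\ge2$ and all sufficiently large $d$, there is a rotation-invariant concept class on $S$ of VC dimension at most $Cd\ln\ell$ with the following property. Every statistical query algorithm that learns it under $\sigma$ to classification error $1/4$ uses $d^{\Omega(\ell)}$ queries or tolerance $d^{-\Omega(\ell)}$.*

**Proof:** By the Hobby-Rice theorem [16], there is a right-continuous $\chi:[-1,1]\to\{-1,1\}$ with at most $\ell$ jumps that is orthogonal to $1,t,\dots,t^{\ell-1}$ under the law of $x_1$. Put $g_w(x)=\chi(w\cdot x)$ for $w\in S$. These functions have no harmonic component of degree below $\ell$.

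The labels of $n\ge d$ points are determined by at most $n\ell$ affine inequalities in $w$. There are at most $(en\ell/d)^d$ outcomes, so the VC dimension is at most $Cd\ln\ell$.

Let $t=w\cdot w'$ with $|t|\le d^{-1/4}$. The Funk-Hecke formula and (2.2) give

$$|\langle g_w,g_{w'}\rangle|\le\max_{j\ge\ell}|P_j(t)|\le E(t^2+\xi^2)^{\ell/2}=O_\ell(d^{-\ell/4}).$$

A random choice yields $e^{c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. For large $d$, the class therefore contains $N=\lfloor d^{\ell/5}\rfloor$ concepts with pairwise correlations at most $1/N$ in absolute value. Any such family requires $N^{\Omega(1)}$ queries or tolerance $N^{-\Omega(1)}$ [4, 26]. □

**Remark 5.1:** At a fixed accuracy, these classes satisfy **IIa** with $\kappa=O(\ln\ell)$. So for statistical query algorithms the exponent of $d$ must grow exponentially with $\kappa$, as it does in Theorem 5. If $v(d)/d\to\infty$, we may let $\ell$ grow slowly with $d$. This gives rotation-invariant classes of VC dimension at most $v(d)$, for large $d$, with superpolynomial statistical query complexity.

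## 6 Conclusions

For bounded rotation-invariant classes under the uniform distribution, learnability from a linear number of binary labels forces both smoothness and approximate dependence on few linear forms. An orthogonal series estimator that knows nothing else about the class therefore matches the accuracy of any such learner in polynomial time, up to a fixed margin. For invariant Euclidean classes and integral cost, the decay condition of [25] can be dropped.

Three questions remain open. Theorem 4(b) requires $K$ to be at most a small multiple of $\ln d$, and we do not know whether its bound on the number of linear forms holds for larger $K$. We also do not know the best constant $c$ in Theorem 9(a). Finally, in view of Example 3.1, it would be useful to identify the other symmetry groups for which a small sample size forces efficient learnability.
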